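# Sharp Kernel Conditions for Almost Everywhere Normality of Equispaced Kernel Regression and Its Bootstrap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Nadaraya–Watson estimate on the design $i/n$ with bandwidth $cn^{-1/5}$, a twice differentiable regression function and iid errors of finite variance. The kernel is a symmetric, square integrable density with compact support. We ask when the estimate, and its residual bootstrap with a locally consistent pilot, have the usual normal limit at almost every point. For a unimodal kernel this happens if and only if $\int K^{9/2}<\infty$. For $0<s<1$ and $1\le p<\infty$, it happens for all kernels in the Sobolev space $W^{s,p}$ if and only if $s\ge\max\{\frac1p-\frac29,\ \frac29+\frac1{9p},\ \frac14\}$ and $(s,p)\ne(\frac14,4)$. In particular, the sharp $L^2$ smoothness is $5/18$, and continuity of the kernel is not enough.

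KEYWORDS: Kernel regression, fixed design, bootstrap, singular kernel, Riemann sums, Diophantine approximation.

## 1. INTRODUCTION

Suppose that we observe
$$Y_i=\theta(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{1.1}$$
where the errors are iid with law $F$, mean 0 and variance $0<\sigma^2<\infty$. The Nadaraya–Watson estimate is
$$\hat\theta_n(x:h)=\sum_i w_iY_i,\qquad w_i=\frac{K(u_i)}{\sum_jK(u_j)},\qquad u_i=\frac{x_i-x}{h}.\tag{1.2}$$
Put $\mu(x)=\frac12\theta''(x)\int u^2K$ and $\nu=\int K^2$. Kim (1993) based a bandwidth selector on the statement that
$$Z_n(x:c)=n^{2/5}\{\hat\theta_n(x:cn^{-1/5})-\theta(x)\}\xrightarrow{d}N(c^2\mu(x),\ \sigma^2\nu/c)\quad\text{for a.e. }x,\tag{1.3}$$
and that the residual bootstrap has the same limit. No regularity is imposed there on $K$, which is any symmetric density of compact support. We determine how much of this generality is attainable.

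The difficulty is the passage from sums over the design to integrals. The usual tool is a bound on the discretisation error that is uniform in $x$; see Priestley and Chao (1972) and, recently, Matsuoka and Torrent (2026). Such bounds give (1.3) for kernels of bounded variation or of Hölder order above $1/4$. They cannot cover unbounded kernels, such as the interpolating kernels $|u|^{-a}$. Belkin, Rakhlin and Tsybakov (2019) showed that these attain the optimal pointwise rate for all $a<1/2$ under a smooth random design.

The closest work on almost everywhere behaviour concerns translated Riemann sums of a periodic function. Ursell (1937) treated monotone functions, Marcinkiewicz and Salem (1940) gave sufficient conditions on Fourier coefficients, and Rudin (1964) found a bounded function whose sums diverge. In (1.2) the mesh and the translation move at different speeds, and the bias requires a rate of convergence, so those results do not apply.

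In Section 2 we show that a square integrable unimodal kernel satisfies (1.3) exactly when $\int K^{9/2}<\infty$. The argument adapts the Diophantine mechanism behind Ursell's examples. For $|u|^{-a}$ the threshold is therefore $a=2/9$. Section 3 contains the main result, which is that the critical smoothness of $K$ in $W^{s,p}$ is
$$s(p)=\max\Big\{\frac1p-\frac29,\ \frac29+\frac1{9p},\ \frac14\Big\}.\tag{1.4}$$
The three terms dominate for $p\le2$, $2\le p\le4$ and $p\ge4$ respectively. The value $s=s(p)$ is itself sufficient unless $p=4$.

## 2. CONSISTENCY OF BOOTSTRAP METHOD AND UNIMODAL KERNELS

In this section we reduce both limit theorems to statements about Riemann sums and settle the unimodal case. Let $\hat\theta_n(\cdot)$ be the pilot estimate used for resampling, and put $D_n=\hat\theta_n-\theta$.

[Assumptions]

A.1 $h=cn^{-1/5}$ with $c>0$ fixed.

A.2 $K$ is an even Borel probability density vanishing outside $[-1,1]$, and $\nu<\infty$.

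A.3 $\theta$ is twice differentiable on $[0,1]$.

A.4 $n^{-1}\sum_iD_n(x_i)^2=o_P(1)$, and for each $x\in(0,1)$ there are $\gamma_n=o_P(1)$ with
$$\sup_{|y-x|\le h}|D_n(y)-D_n(x)-\gamma_n(y-x)|=o_P(h^2).$$

Only the statements about the bootstrap use A.4. It is a local replacement for Kim's integrated condition $\int|D_n''|\to0$, and it holds if $D_n$, $D_n'$ and $D_n''$ tend to zero uniformly in probability. The ideal pilot $\hat\theta_n=\theta$ satisfies both conditions, so our negative results apply under either.

We write $\lesssim$ for inequality up to a constant, $|E|$ for Lebesgue measure, and $\langle t\rangle$ for the distance from $t$ to the nearest integer.

### 2.1 Asymptotic behaviours

Put $m=m_n=nh=cn^{4/5}$ and
$$R_mG(t)=\frac1m\sum_{i\in\mathbb Z}G\Big(\frac{i-t}{m}\Big).$$
This function has period 1 in $t$. It differs from $\int G$ by at most $1/m$ times the total variation of $G$. For $x\in(0,1)$, $G$ supported in $[-1,1]$ and $n$ large, we have $m^{-1}\sum_iG(u_i)=R_m G(nx)$, which we abbreviate to $RG$.

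Define
$$b_n=\frac{R(uK)}{h\,RK},\qquad v_n^2=n^{4/5}\sum_iw_i^2=\frac{R(K^2)}{c\,(RK)^2}.$$
At most $2m+1$ weights are nonzero, so $v_n$ is bounded away from zero. Taylor's theorem gives
$$EZ_n=c^2\Big\{\theta'(x)b_n+\frac{\theta''(x)}2\frac{R(u^2K)}{RK}\Big\}+o(1),\qquad \operatorname{Var}Z_n=\sigma^2v_n^2.\tag{2.1}$$
By (2.1) and Lindeberg's theorem, the limit (1.3) holds at every $x$ where
$$RK\to1,\qquad R(uK)=o(n^{-1/5}),\qquad R(u^2K)\to\textstyle\int u^2K,\tag{2.2}$$
$$R(K^2)\to\nu,\qquad \max_iK(u_i)^2=o(m).\tag{2.3}$$

### 2.2 Bootstrap procedure

Centre the residuals $Y_i-\hat\theta_n(x_i)$, and let $\hat F_n$ be their empirical law. Draw $\epsilon_i^*$ independently from $\hat F_n$ and set
$$Z_n^*(x:c)=n^{2/5}\Big[\sum_iw_i\{\hat\theta_n(x_i)+\epsilon_i^*\}-\hat\theta_n(x)\Big].$$
Let $d_2(Z_n^*,Z_n)$ be the Mallows ($L^2$ Wasserstein) distance between the conditional law of $Z_n^*$ and the law of $Z_n$. The next lemma is the coupling argument of Freedman (1981); see also Härdle and Bowman (1988).

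**Lemma 1.** Under A.1–A.4, at each $x\in(0,1)$ where the weights are defined for large $n$,
$$d_2(Z_n^*,Z_n)=o_P(v_n+|b_n|).$$

**Proof.** The empirical law of the errors converges to $F$ in $d_2$. By A.4, replacing the errors by centred residuals moves this law by $o_P(1)$. Couple each $\epsilon_i^*$ optimally with a variable of law $F$, independently over $i$. Both have mean zero, so the centred parts of $Z_n^*$ and $Z_n$ are at distance at most $v_nd_2(\hat F_n,F)=o_P(v_n)$. The means differ by
$$n^{2/5}\sum_iw_i\{D_n(x_i)-D_n(x)\}=c^2\gamma_nb_n+o_P(1).\qquad\square$$

Call $K$ *valid* if, for all $c$, $F$, $\theta$ and pilots as above, at almost every $x$ the limit (1.3) holds and the conditional law of $Z_n^*$ converges in probability to the same normal law. By Lemma 1, $K$ is valid if (2.2) and (2.3) hold almost everywhere for each $c$.

### 2.3 Unimodal kernels

**Theorem 1.** Assume A.1–A.4, and let $K$ be nonincreasing on $(0,\infty)$.

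(a) If $\int K^{9/2}<\infty$, then $K$ is valid.

(b) If $\int K^{9/2}=\infty$, then at almost every $x$ neither $Z_n$ nor $Z_n^*$ is bounded in probability.

(c) In both cases, $d_2(Z_n^*,Z_n)=o_P(v_n)$ at every irrational $x\in(0,1)$.

**Proof.** Let $G\ge0$ be even, integrable and nonincreasing on $(0,\infty)$. Comparing every term except the one nearest the origin with an integral gives
$$RG=\int G+m^{-1}G(\langle nx\rangle/m)+O\Big(\int_0^{2/m}G\Big).$$
Hence, with $\lambda_n=m^{-1}K(\langle nx\rangle/m)^2=m^{-1}\max_iK(u_i)^2$,
$$RK=1+(\lambda_n/m)^{1/2}+o(1),\qquad R(K^2)=\nu+\lambda_n+o(1).\tag{2.4}$$
The functions $uK$ and $u^2K$ have bounded variation, because $\int_0^\infty u\,|dK|=\int_0^\infty K$. Their Riemann sums therefore have error $O(1/m)$. In particular $b_n\to0$, and Lemma 1 gives (c). It also follows that (2.2) and (2.3) hold whenever $\lambda_n\to0$.

Let $\phi(y)=|\{u>0:K(u)>y\}|$, and for $L>0$ put $\psi(n)=m_n\phi(Lm_n^{1/2})$. Then
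$$\langle nx\rangle<\psi(n)\ \Longrightarrow\ \lambda_n>L^2\ \Longrightarrow\ \langle nx\rangle\le\psi(n).$$
The substitution $y=Lc^{1/2}n^{2/5}$ shows that $\sum\psi(n)$ converges exactly when $\int y^{7/2}\phi(y)\,dy$ does, that is, when $\int K^{9/2}<\infty$. In that case the Borel–Cantelli lemma gives $\lambda_n\to0$ almost everywhere. This proves (a).

For (b) we use Khinchin's theorem in the form of Duffin and Schaeffer (1941): if $\psi>0$, $\psi(n)/n$ decreases and $\sum\psi(n)=\infty$, then $\langle nx\rangle<\psi(n)$ infinitely often for almost every $x$. Here $\psi(n)/n=h\,\phi(Lm_n^{1/2})$ decreases, and $L$ is arbitrary. So for almost every $x$ we have $\lambda_n\to\infty$ along a subsequence.

Along this subsequence (2.4) shows that $v_n\to\infty$ and that $\max w_i^2/\sum w_i^2\to1$. Since $EZ_n$ is bounded, $Z_n/v_n\xrightarrow{d}F$. By (c) the same holds for $Z_n^*/v_n$. $\square$

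Thus the kernel proportional to $|u|^{-a}$ on $[-1,1]$, $0<a<1/2$, is valid exactly when $a<2/9$. Above this value the rate $n^{-2/5}$ is lost, even if a small bandwidth is chosen with knowledge of both $\theta$ and the data.

**Proposition 1.** Let $K\propto|u|^{-a}$ on $[-1,1]$ with $2/9<a<1/2$, and put $r=2(1-2a)/(3-a)$, so that $r<2/5$. Assume A.3, and let $x\in(0,1)$ be irrational with $\theta''(x)\ne0$. Then there are $h_0,\kappa>0$ such that, for infinitely many $n$,
$$P\Big\{\inf_{1/n\le h\le h_0}|\hat\theta_n(x:h)-\theta(x)|\ge\kappa n^{-r}\Big\}\ge\kappa .$$

**Proof.** We may suppose that $\theta''(x)>0$. By Dirichlet's theorem, $\langle nx\rangle\le1/n$ for infinitely many $n$. For such $n$, order the design points near $x$ by their distances $\delta_j/n$ from $x$. They lie on alternate sides of $x$, with $\delta_0\le1/n$ and $j/2\le \delta_j\le(j+1)/2$.

Suppose that the window contains the points $0,\dots,k$. The error is then a ratio with denominator $\sum_{j\le k}\delta_j^{-a}\lesssim \delta_0^{-a}+k^{1-a}$. For small $h_0$ its numerator is at least
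$$\delta_0^{-a}\epsilon_{(0)}+c_1k^{3-a}n^{-2}-|\theta'(x)|+S_k,\qquad S_k=\sum_{j=1}^k\delta_j^{-a}\epsilon_{(j)},$$
with $c_1>0$. Here we have used that the linear Taylor terms form an alternating sum.

Put $k_0=n^{(2+a)/(3-a)}$, so that $k_0^{3-a}n^{-2}=n^a$. Since $a>2/9$, we have $k_0^{1/2-a}=o(n^a)$. Doob's inequality gives $E\max_{k\le2^lk_0}|S_k|\lesssim(2^lk_0)^{1/2-a}$. Summing over dyadic blocks of $k$, we get
$$\max_k\frac{|S_k|}{n^a+k^{3-a}n^{-2}}=o_P(1).$$
With probability bounded away from zero, $\epsilon_{(0)}$ exceeds a fixed positive number and the numerator is $\gtrsim \delta_0^{-a}+k^{3-a}n^{-2}$ for all $k$. The claim follows from $\delta_0^{-a}\ge n^a$ and $n^{-r}k^{1-a}\le n^a+k^{3-a}n^{-2}$. $\square$

## 3. KERNELS OF SOBOLEV SMOOTHNESS

In this section the kernel need not be unimodal. For $0<s<1$ and $1\le p<\infty$, the space $W^{s,p}$ is defined by the norm
$$\|G\|_{s,p}^p=\|G\|_p^p+\int_{\mathbb R}\|G(\cdot+y)-G\|_p^p\,|y|^{-1-sp}dy .$$
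Multiplication by a bounded Lipschitz function is a bounded operation on this space.

### 3.1 Two estimates for Riemann sums

The letters $N$ and $T$ denote powers of two, and $n\sim N$ means $N\le n<2N$. We take $N$ large and put $M=m_N$, so that $m_n\in[M,2M]$. Let $\mathcal S_T$ be the space of functions that vanish outside $[-1,1)$ and are constant on each cell $[j/T,(j+1)/T)$. For $g$ supported in $[-1,1]$ and $m\ge1$,
$$\int_0^1R_mg\,dt=\int g,\qquad |R_mg|^p\le3^{p-1}R_m|g|^p .\tag{3.1}$$
A cell holds at most $1+m/T$ grid points, so
$$R_m|g|^p\le(1+T/m)\|g\|_p^p\qquad(g\in\mathcal S_T).\tag{3.2}$$

The first estimate says that one function cannot have large sums on many grids. Its proof follows the Halász–Montgomery method for large values of Dirichlet polynomials (see Montgomery (1994)), combined with a lattice point argument.

**Lemma 2.** Let $g\in\mathcal S_T$ and $V>0$, and put $\tau=M/T$ and $\Lambda=\|g\|_2^2/(\tau V^2)$. Suppose that $\tau\le1/100$ and $\Lambda\le\min(M,1/\tau)/300$. Then, for every $\varepsilon>0$,
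$$\sum_{n\sim N}\big|\{t\in[0,1]:|R_{m_n}g(t)|>V\}\big|\lesssim(\tau+\tau^2N^{1/5})\,\Lambda^{\varepsilon}\big(\Lambda^{7/3}+\Lambda^{11/3}T^{-1/3}\big),$$
with a constant depending only on $c$ and $\varepsilon$.

**Proof.** By (3.1), each set in the sum has measure at most $3\tau\Lambda$. Among the $m_n$ whose set is nonempty, choose a maximal $\tau$-separated family $z_1,\dots,z_Q$. Since $m_{n+1}-m_n\asymp N^{-1/5}$, there are $\lesssim Q(1+\tau N^{1/5})$ nonempty sets. It therefore suffices to assume $Q\ge1$ and prove
$$Q^{3/4}\lesssim\Lambda^{1+\varepsilon}(1+\Lambda T^{-1/4})\quad\text{for every }\varepsilon>0.\tag{3.3}$$

*Step 1: many grids overlap.* Choose $t_r$ with $|R_{z_r}g(t_r)|>V$. Let $A_r$ be the set of cells in $[-1,1)$ met by the grid $(\mathbb Z-t_r)/z_r$, and put $J_{rr'}=\#(A_r\cap A_{r'})$. A cell contains at most one point of each grid. Hence $MV\le\sum_{I\in A_r}|g_I|$, where $g_I$ is the value of $g$ on $I$. Sum over $r$ and apply the Cauchy–Schwarz inequality, using $\sum_Ig_I^2=T\|g\|_2^2=MV^2\Lambda$. This gives
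$$Q^2M/\Lambda\le\sum_{r,r'}J_{rr'}.$$
As $J_{rr'}\le5M$, it follows that $\Lambda\ge1/5$. Call a pair *heavy* if $J_{rr'}>M/(2\Lambda)$. The heavy pairs contribute at least $Q^2M/(2\Lambda)$ to the sum.

*Step 2: a heavy pair has a nearly rational ratio.* Fix a heavy pair and write $J=J_{rr'}$. Each common cell gives a pair of grid indices. Subtracting one fixed such pair, we obtain $J$ integer points $(k,l)$, including the origin, in the parallelogram
$$|k|\le4M,\qquad |k/z_r-l/z_{r'}|\le2/T.$$
Its area is at most $64M\tau$. By Pick's theorem, $J$ integer points that are not collinear have a convex hull of area at least $(J-2)/2$. Since $J>150\max(1,M\tau)$, our points are collinear.

They are therefore distinct multiples of one primitive vector, which we now call $(k,l)$, with $k\ge0$. One of the multipliers has absolute value at least $J/4$, so
$$k\le16M/J,\qquad |k/z_r-l/z_{r'}|\le8/(TJ).$$
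The second inequality gives $|l-kz_{r'}/z_r|<1/4$, and hence $k\ge1$ and $1\le l\le3k$. It also shows that $\omega=\log\{lz_r/(kz_{r'})\}$ satisfies $|\omega|\le32M/(kTJ)$.

Let $B,H\ge1$ be the least powers of two with $k\le B$ and $T|\omega|\le H$. Then $J\le128M/(BH)$, and so $BH\le256\Lambda$. Step 1 now gives
$$\frac{Q^2}{\Lambda}\lesssim\sum_{BH\le256\Lambda}\frac{\mathcal E(B,H)}{BH},\tag{3.4}$$
where $\mathcal E(B,H)$ counts all $(r,r',k,l)$ with $1\le k,l\le3B$ and $|\omega|\le H/T$.

*Step 3: counting nearly rational ratios.* Put $U=T/H$, $S_1(y)=\sum_rz_r^{iy}$ and $S_2(y)=\sum_{k\le3B}k^{iy}$. Write $\operatorname{av}$ for the average over $[-U,U]$. The Fourier transform of $(1-|y|/U)_+$ is nonnegative, and it is $\gtrsim U$ at frequencies $|\omega|\le1/U$. Together with Hölder's inequality this gives
$$\mathcal E(B,H)\lesssim\operatorname{av}|S_1S_2|^2\le(\operatorname{av}|S_1|^{8/3})^{3/4}(\operatorname{av}|S_2|^8)^{1/4}.$$

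We use the mean value theorem of Montgomery and Vaughan (1974): if the real numbers $\omega_j$ are $\delta$-separated, then
$$\operatorname{av}\Big|\sum_j\alpha_je^{i\omega_jy}\Big|^2\lesssim\Big(1+\frac1{\delta U}\Big)\sum_j|\alpha_j|^2.$$
The numbers $\log z_r$ are $1/(2T)$-separated and $|S_1|\le Q$, so $\operatorname{av}|S_1|^{8/3}\lesssim HQ^{5/3}$. The Dirichlet polynomial $S_2^4$ has length $81B^4$, and its coefficients are $O(B^{\varepsilon})$ by the divisor bound. Hence $\operatorname{av}|S_2|^8\lesssim(1+B^4H/T)B^{4+2\varepsilon}$. Since $B^4H\lesssim\Lambda^4$, we obtain
$$\mathcal E(B,H)\lesssim Q^{5/4}H^{3/4}B^{1+\varepsilon/2}(1+\Lambda T^{-1/4}).$$
The sum in (3.4) has $O(\Lambda^{\varepsilon/2})$ terms, and (3.3) follows. $\square$

For very small cells we use the curvature of $n\mapsto m_n$ instead.

**Lemma 3.** If $g\in\mathcal S_T$ and $T\ge N^{9/5}$, then
$$\sum_{n\sim N}\int_0^1\Big|R_{m_n}g(t)-\int g\Big|^2dt\lesssim N^{1/15}T^{1/3}\|g\|_2^2 .$$

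**Proof.** Let $\hat g(\xi)=\int g(u)e^{-2\pi iu\xi}du$. By Parseval's identity the left side equals $\sum_{n\sim N}\sum_{k\ne0}|\hat g(km_n)|^2$. Let $\rho(\xi)$ count the pairs $(n,k)$ in this sum with $|km_n-\xi|\le1$. We claim that
$$\rho(\xi)\lesssim N^{2/3}+N^{1/15}|\xi|^{1/3}.\tag{3.5}$$

We may suppose that $|\xi|\ge M/2$, since otherwise $\rho(\xi)=0$. Each $n$ occurs at most once. If it occurs, then $\langle f(n)\rangle\le1/M$, where $f(y)=\xi/(cy^{4/5})$. On $[N,2N]$ we have $|f''|\asymp\lambda:=|\xi|N^{-14/5}\gtrsim N^{-2}$. If $\lambda\ge1$, then (3.5) follows from $\rho\le N$.

Otherwise take $H=\lfloor\lambda^{-1/3}\rfloor$, which is $O(N^{2/3})=o(M)$. Van der Corput's second derivative test (Graham and Kolesnik (1991), Theorem 2.2) gives, for $l\ge1$,
$$\Big|\sum_{n\sim N}e^{2\pi ilf(n)}\Big|\lesssim N(l\lambda)^{1/2}+(l\lambda)^{-1/2}.$$
Majorise the indicator of $\langle\cdot\rangle\le1/M$ by $O(1/H)$ times the Fejér kernel of order $H$. Then
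$$\rho(\xi)\lesssim N/H+N(H\lambda)^{1/2}+(H\lambda)^{-1/2}\lesssim N\lambda^{1/3}+\lambda^{-1/3},$$
which proves (3.5).

Multiplying $g$ by a fixed smooth cutoff equal to 1 on $[-1,1]$ shows that
$$|\hat g(\zeta)|^2\lesssim\int|\hat g(\xi)|^2(1+|\zeta-\xi|)^{-2}d\xi.$$
By (3.5), the double sum is therefore $\lesssim\int(N^{2/3}+N^{1/15}|\xi|^{1/3})|\hat g(\xi)|^2d\xi$.

Finally, $|\hat g(\xi)|^2$ equals $\sin^2(\pi\xi/T)/(\pi\xi)^2$ times a $T$-periodic function whose integral over a period is $T^2\|g\|_2^2$. Hence $\int|\xi|^{1/3}|\hat g|^2\lesssim T^{1/3}\|g\|_2^2$. Since $N^{2/3}\le N^{1/15}T^{1/3}$, the lemma follows. $\square$

### 3.2 Almost everywhere convergence

We use two facts without further comment. The map $x\mapsto nx \bmod 1$ preserves Lebesgue measure. Also, for almost every $x$, all the points $(i-nx)/m_n$ avoid any given null set.

**Lemma 4.** Let $f_T\in\mathcal S_T$ satisfy $\|f_T\|_2=e_TT^{-5/18}$ with $\sum_Te_T^2<\infty$. Put $f_{>y}=\sum_{T>y}f_T$, and define $N$ by $n\sim N$. Then, for almost every $x$,

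(a) $Rf_{>N^{9/10}}=o(n^{-1/5})$;

(b) $\limsup_nR(f_{>T_0}^2)\lesssim T_0^{-5/9}$ for every power of two $T_0$.

**Proof.** (a) Put $y=N^{43/20}$. By Lemma 3 and Minkowski's inequality,
$$\Big(\sum_{n\sim N}\int_0^1\Big|Rf_{>y}-\int f_{>y}\Big|^2dx\Big)^{1/2}\lesssim\sum_{T>y}N^{1/30}T^{-1/9}\lesssim N^{-1/5-1/180}.$$
Square, multiply by $N^{2/5}$ and sum over $N$. Since $|\int f_{>y}|\lesssim y^{-5/18}$, we get $Rf_{>y}=o(n^{-1/5})$ almost everywhere.

The remaining scales are $T=N^{9/10}X$ with $1<X\le N^{5/4}$. Fix $\eta>0$ and a small $\delta\in(0,1/36)$. We apply Lemma 2 to $f_T$ with $V=\eta N^{-1/5}X^{-\delta}$, so that
$$\tau=cN^{-1/10}X^{-1},\qquad \Lambda=e_T^2X^{4/9+2\delta}/(c\eta^2).$$
Its hypotheses hold for large $N$, because $\Lambda\lesssim N^{5/8}$ and $\tau\Lambda\lesssim N^{-1/10}$. From $N\ge X^{4/5}$ we get
$$\tau+\tau^2N^{1/5}\lesssim X^{-1.08},\qquad T\ge X^{1.72}.$$
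Both $\frac49\cdot\frac73$ and $\frac49\cdot\frac{11}3-\frac{1.72}3$ are less than $1.06$. So, for sufficiently small absolute constants $\delta$ and $\varepsilon$,
$$\sum_{n\sim N}|\{x:|Rf_T|>V\}|\le C_\eta\,e_T^2X^{-0.01}.$$

For fixed $T$, the values of $X$ form a geometric progression above 1. This bound is therefore summable over all pairs $(N,T)$. By the Borel–Cantelli lemma, for almost every $x$ and all large $n$ we have $|Rf_T|\le V$ at all the remaining scales. Their total contribution is $\lesssim\eta N^{-1/5}$, with a constant independent of $\eta$. Now let $\eta\to0$ along a sequence.

(b) By (3.2), $\{R(f_T^2)\}^{1/2}\le e_T(T^{-5/18}+m^{-1/2}T^{2/9})$. The sum of these bounds over $T_0<T\le n^{9/5}$ is $O(T_0^{-5/18})+o(1)$, because $e_T\to0$ and $m^{-1/2}(n^{9/5})^{2/9}$ is constant.

For the higher scales, (3.1) and the Cauchy–Schwarz inequality give
$$\sum_n\int_0^1R(f_{>n^{9/5}}^2)\,dx=\sum_n\|f_{>n^{9/5}}\|_2^2\lesssim\sum_nn^{-1/2}\sum_{T>n^{9/5}}e_T^2T^{-5/18}\lesssim\sum_Te_T^2 .$$
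So $R(f^2_{>n^{9/5}})\to0$ almost everywhere, and Minkowski's inequality completes the proof. $\square$

**Theorem 2.** Let $0<s<1$ and $1\le p<\infty$, with $s\ge s(p)$ and $(s,p)\ne(1/4,4)$. If $G\in W^{s,p}$ vanishes outside $[-1,1]$, then for each $c>0$
$$R_{m_n}G(nx)=\int G+o(n^{-1/5})\quad\text{for a.e. }x.\tag{3.6}$$
Every kernel in $W^{s,p}$ that satisfies A.2 is valid.

**Proof.** Let $G_T\in\mathcal S_T$ be the function of cell averages of $G$. Put $g_1=G_1$, and $g_T=G_T-G_{T/2}$ for $T\ge2$. Jensen's inequality gives
$$\|G-G_T\|_p^p\le T\int_{|y|\le1/T}\|G(\cdot+y)-G\|_p^p\,dy.$$
Multiplying by $T^{sp}$ and summing, we find that $\|g_T\|_p=a_TT^{-s}$ with $\sum a_T^p<\infty$.

We first split $g_T=f_T+r_T$, where $(f_T)$ satisfies the hypothesis of Lemma 4 and $\|r_T\|_\infty=o(T^{-2/9})$. If $p\le2$, take $r_T=0$. This works because $s\ge1/p-2/9$, so that
$$\|g_T\|_2\le T^{1/p-1/2}\|g_T\|_p\le a_TT^{-5/18}.$$
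If $p>2$, choose positive $\eta_T\to0$ with $\sum\eta_T^{2-p}a_T^p<\infty$, and let $f_T=g_T1\{|g_T|>\eta_TT^{-2/9}\}$. Since $sp\ge(2p+1)/9$,
$$\|f_T\|_2^2\le(\eta_TT^{-2/9})^{2-p}\|g_T\|_p^p\le\eta_T^{2-p}a_T^pT^{-5/9}.$$
By Lemma 4(a) and the bound on $r_T$, the scales $T>N^{9/10}$ contribute $o(n^{-1/5})$ to $RG$ almost everywhere. Their integrals are zero.

For the other scales, use the variation bound when $T\le m$, and (3.1)–(3.2) when $T>m$. These give
$$\Big|Rg_T-\int g_T\Big|\lesssim a_T\varphi_n(T),\qquad \varphi_n(T)=T^{-s}\min\{T/m,(T/m)^{1/p}\}.$$
The sum of $\varphi_n$ over $T\le m$ is $O(m^{-s})$, which is $O(n^{-1/5})$ because $s\ge1/4$. Between $m$ and $N^{9/10}$, $\varphi_n$ is geometric. Its end values are of orders $m^{-s}$ and $N^{1/(10p)-9s/10}$, and both are $O(n^{-1/5})$.

If $s\ne1/p$, the sum over this range is therefore $O(n^{-1/5})$. If $s=1/p$, then $s>1/4$, because $(1/4,4)$ is excluded, and the sum is $O(m^{-s}\log n)=o(n^{-1/5})$. Since $a_T\to0$ and $\varphi_n(T)=O(1/m)$ for fixed $T$, (3.6) follows.

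Applying (3.6) to $K$, $uK$ and $u^2K$ gives (2.2). For (2.3), apply the splitting to $G=K$. Lemma 4(b) shows that, almost everywhere,
$$\lim_{T_0\to\infty}\limsup_nR\{(K-K_{T_0})^2\}=0.$$
Each $K_{T_0}$ is a bounded step function, and $K_{T_0}\to K$ in $L^2$. Hence $R(K^2)\to\nu$. The second part of (2.3) follows from
$$m^{-1}\max_iK(u_i)^2\le2m^{-1}\|K_{T_0}\|_\infty^2+2R\{(K-K_{T_0})^2\}.\qquad\square$$

### 3.3 Counterexamples

Let $K_0(u)=\frac34(1-u^2)_+$ be the Epanechnikov kernel. We add symmetric combs to it, arranged so that for some sample sizes the design meets the teeth on one side only.

**Theorem 3.** Let $0<s<1$ and $1\le p<\infty$, with $s<s(p)$ or $(s,p)=(1/4,4)$. There is a kernel $K\in W^{s,p}$ satisfying A.2 with the following property. Whenever A.1, A.3 and A.4 hold, at almost every $x$ with $\theta'(x)\ne0$ neither $Z_n$ nor $Z_n^*$ is bounded in probability. If $p\ge2$, then $K$ can be taken continuous and arbitrarily close to $K_0$ in the uniform norm.

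**Proof.** Suppose first that $p<2$, so that $s<1/p-2/9$. The kernel $K\propto|u|^{-2/9}$ on $[-1,1]$ satisfies $\|K(\cdot+y)-K\|_p\lesssim|y|^{1/p-2/9}$. It therefore lies in $W^{s,p}$, and Theorem 1(b) applies.

*Construction for $p\ge2$.* Put
$$M_j=2^{2^j},\qquad \tau_j=M_j^{-1/8}\log^2M_j,\qquad \beta_j=jM_j^{-1/4}.$$
For large $j$, let $\Phi_j:\mathbb R\to[0,1]$ be continuous, even and unimodal, equal to 1 on $[-\tau_j,\tau_j]$ and zero outside $[-1/8,1/8]$. Define
$$k_j(u)=\beta_jK_0(u)\sum_{l=0}^{M_j-1}\Phi_j\big(M_j|u|-l-\tfrac14\big),\qquad K\propto K_0+\sum_{j\ge j_0}k_j .$$
The density $K$ is continuous, and it tends uniformly to $K_0$ as $j_0\to\infty$.

*Smoothness.* The $2M_j$ teeth of $k_j$ are separated by gaps of length at least $1/(4M_j)$. Splitting the integral in the norm at $|y|=1/(8M_j)$ and rescaling gives
$$\|k_j\|_{s,p}\lesssim\beta_jM_j^s\|\Phi_j\|_{s,p}.$$
At least one of the following cases occurs, and in each of them $\sum_j\|k_j\|_{s,p}<\infty$.

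(i) If $s<1/4$, take a fixed trapezoid for $\Phi_j$. Then $\|k_j\|_{s,p}\lesssim jM_j^{s-1/4}$.

(ii) If $s<2/9+1/(9p)$, take the trapezoid with support $[-2\tau_j,2\tau_j]$. Its norm is $O(\tau_j^{1/p-s})$, so $\|k_j\|_{s,p}\le M_j^{(9s-2-1/p)/8+o(1)}$.

(iii) If $(s,p)=(1/4,4)$, put $\ell_j=\log\{1/(8\tau_j)\}\asymp2^j$ and $\Phi_j(v)=\min[1,\ \ell_j^{-1}\log_+\{1/(8|v|)\}]$. We have $\|\Phi_j\|_4^4\lesssim\ell_j^{-4}$ and $\|\Phi_j'\|_4^4\lesssim\ell_j^{-4}\tau_j^{-3}$. Also $\int(\log|v+y|-\log|v|)^4dv=C|y|$. Hence
$$\|\Phi_j(\cdot+y)-\Phi_j\|_4^4\lesssim\ell_j^{-4}\min(1,\ |y|,\ y^4\tau_j^{-3}).$$
Integration against $y^{-2}$ gives $\|\Phi_j\|_{1/4,4}^4\lesssim\ell_j^{-3}$, so $\|k_j\|_{1/4,4}\lesssim j2^{-3j/4}$.

*Choice of sample sizes.* By the Borel–Cantelli lemma, almost every $x$ satisfies $\langle qx\rangle\ge c_x/(q\log^22q)$ for all $q\ge1$, with some $c_x>0$. Fix such an $x$ and any $c>0$. The $n$ with $|m_n-M_j|\le\tau_j/2$ form a block of $L_j\asymp\tau_jM_j^{1/4}$ consecutive integers.

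Dirichlet's theorem gives a reduced fraction $r/q$ with $q\le L_j$ and $|qx-r|\le1/L_j$. By the choice of $x$, $q\gtrsim L_j/\log^2L_j$, and so $q\tau_j\to\infty$. Any $q$ consecutive multiples of $x$ come within $2/q$ of every point modulo 1. For every large $j$ there is therefore an $n$ with
$$|m_n-M_j|\le\tau_j/2,\qquad \langle nx+\tfrac14\rangle\le\tau_j/2 .$$

*The bias at these sample sizes.* For $|u_i|\le1$, the number $M_ju_i=(i-nx)+(M_j-m_n)u_i$ is within $\tau_j$ of $1/4$ modulo 1. Thus $k_j(u_i)=\beta_jK_0(u_i)$ when $u_i>0$. When $u_i<0$, the number $M_j|u_i|$ is within $\tau_j$ of $3/4$ modulo 1, and $k_j(u_i)=0$. Consequently
$$R(uk_j)=\beta_j\Big\{\int_0^1uK_0+o(1)\Big\}=\beta_j\{3/16+o(1)\}.$$

The function $u(K_0+\sum_{l<j}k_l)$ is odd and has variation $O(M_{j-1})$, so its Riemann sum is $O(M_j^{-1/2})$. The terms with $l>j$ contribute $O(\beta_{j+1})$. Both quantities are $o(\beta_j)$.

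Since $K$ is continuous, $RK\to1$ and $v_n$ is bounded. Since $h\asymp M_j^{-1/4}$, we have $b_n\asymp j\to\infty$ along the chosen $n$. By (2.1) and Lemma 1, both $Z_n/b_n$ and $Z_n^*/b_n$ tend in probability to $c^2\theta'(x)$ along this subsequence. $\square$

## 4. CONCLUSION

For the design $i/n$ and bandwidth $cn^{-1/5}$, Theorems 2 and 3 decide, for every $0<s<1$ and $1\le p<\infty$, whether membership of $W^{s,p}$ makes a kernel valid. Theorem 1 decides validity for each square integrable unimodal kernel.

The limit theorems of Kim (1993) therefore need a condition on $K$. Without one they can fail almost everywhere, even with a continuous kernel, normal errors, the ideal pilot and the test function $\theta(x)=2x$. The Epanechnikov kernel used in that paper's simulations is valid. Our results are pointwise, and they make no claim about integrated risk or about the comparison with cross-validation.

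For unimodal kernels, the bootstrap can work where the normal approximation does not. When $\int K^{9/2}=\infty$, at almost every $x$ the standardised error converges along a subsequence to the error law itself. Under A.4, resampling the residuals still estimates its distribution consistently at every irrational point.
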